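# Correct beliefs need not lead posterior-sampling agents to Nash: a folk theorem without individual rationality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang (2026) models AI agents in repeated games as posterior samplers. He shows that they approach Nash equilibrium when they draw from a finite, identifiable menu containing the opponent's strategy. For expected-utility maximizers, a grain of truth is enough. We show that for posterior samplers even exactly correct beliefs are not.

Take any finite two-player game in which neither player can secure her highest payoff alone, and any finite-memory profile whose action probabilities are bounded away from zero. For sufficiently patient agents who redraw each round, this profile is generated by priors that forecast correctly after every history and give positive probability to the true strategy. Every feasible payoff can therefore be approximated, including payoffs below minmax.

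The missing condition concerns individual samples. If their next-round predictions become correct, two-player play approaches Nash equilibrium. In our construction they are wrong with probability only $e^{-\Omega(1/(1-\lambda))}$, where $\lambda$ is the discount factor, and this exponent is optimal up to a logarithmic factor.

Finally, we study patient agents that sample by simulating the opponent from a correct, stationary, completely mixed forecast. They have a steady state with positive cooperation in every symmetric Prisoner's Dilemma. For generic payoffs, their choice rule converges to a mixed logit with no free parameter.

## 1 Introduction

AI agents increasingly set prices, bid and negotiate against one another, often over many rounds. To predict the resulting markets, one would like to know that such agents reach equilibrium without being jointly trained to do so. The classical argument is due to Kalai and Lehrer (1993a). If priors contain a grain of truth, forecasts become correct, and players who best respond to those forecasts approach Nash play.

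Kang (2026) argues that language-model agents are better described by *posterior-sampling best response* (PS-BR). Such an agent draws one opponent strategy from its posterior and optimizes against that draw. Kang recovers Nash convergence when the prior is supported on a finite menu that contains the truth and identifies it up to payoff equivalence. This is much stronger than the classical assumption, and an agent that generates its hypotheses freely has no evident finite menu. We therefore ask:

> *How much of Nash convergence survives if posterior-sampling agents are only assumed to hold correct beliefs?*

In this paper, we show that for patient agents not even individual rationality survives. Throughout, there are two players, actions are observed, payoffs are known, and the agents redraw every round.

Our main result is a folk theorem (Theorem 5.1). Suppose neither player has an action that guarantees her highest payoff. Then every finite-memory profile with probabilities bounded away from zero is the PS-BR behavior of sufficiently patient agents whose forecasts are exactly right after every history. In the Prisoner's Dilemma, one agent can cooperate 99% of the time forever, while correctly forecasting that its opponent defects 99% of the time and never reciprocates.

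The reason is that a forecast constrains only the average sample, whereas the agent optimizes against each sample separately. We show that the opponent's strategy is an average of strategies *each* of which is worth strictly more to the agent than the truth. Each sample can spend this imaginary surplus on rewarding actions of our choice. The agent keeps redrawing, so it rarely reaches the promised reward.

We then identify what can replace the finite menu. If the next-round predictions of individual samples become correct, play approaches exact Nash play, for any prior (Theorem 4.1). This condition has almost no slack. In the folk theorem, a sample's next-round prediction is wrong with probability exponentially small in the planning horizon. Proposition 5.4 shows that the exponent is nearly optimal.

The priors in the folk theorem are designed for the target profile, so we also study a canonical sampler. It fills in the opponent's reply at every future history by drawing from the correct forecast. When patient, such agents can cooperate at a positive rate in every symmetric Prisoner's Dilemma, without any punishment (Theorem 6.1). For generic payoffs we compute the patient limit of their choice rule (Theorem 6.2).

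Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 present the convergence theorem and the folk theorem. Section 6 treats the canonical sampler. Proofs are in the appendices.

## 2 Related works

**Bayesian learning.** Kalai and Lehrer (1993a) build on the merging theorem of Blackwell and Dubins (1962). Sandroni (1998) and Norman (2022) weaken the required form of prediction. In this literature, behavior depends on a prior only through its forecasts. Jackson, Kalai and Smorodinsky (1999) observe that one stochastic process has many representations as a mixture, and they single out the *learnable* ones. Our convergence condition is a version of their notion. The last step of its proof, which assembles the players' conjectures into an equilibrium, comes from Fudenberg and Levine (1993) and Kalai and Lehrer (1993b).

**Posterior sampling.** Ortega and Braun (2010) study per-round sampling from finite classes under additional conditions. Leike, Lattimore, Orseau and Hutter (2016) prove asymptotic optimality for countable classes when each sample is kept for an effective horizon. Leike, Taylor and Fallenstein (2016) deduce equilibrium convergence.

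The closest negative result we know is that of Liu, Kuang and Van Roy (2022). They construct nonstationary bandits, with many arms, in which correctly specified Thompson sampling is nearly the worst policy. There the chosen arm is always best for the current round under the sample. We instead fix a game, obtain a whole class of profiles exactly and in self-play, and induce actions that are worse in the current round under *every* sample. Our construction uses promised continuation values, as in Abreu, Pearce and Stacchetti (1990).

**Planning against sampled futures.** Optimizing against a fully sampled future is known to produce overoptimistic plans (Frank and Basin, 1998; Yoon et al., 2008). Cai et al. (2024) implement posterior sampling in bandits by generating missing outcomes, which motivates Section 6.

Osborne and Rubinstein (1998, 2003) introduce equilibria for players who respond to small samples in one-shot games. For their payoff-sampling procedure, Arigapudi, Heller and Milchtaich (2021) obtain stable cooperation in the Prisoner's Dilemma when the gains from defection are small. Our cooperative steady state exists for all symmetric Prisoner's Dilemma payoffs. Our limit rule is a relative of quantal response (McKelvey and Palfrey, 1995).

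## 3 Setup

### 3.1 Infinitely repeated game

Player $i\in\{1,2\}$ has a finite action set $A_i$ with $|A_i|\ge2$, a payoff function $u_i:A_1\times A_2\to[0,1]$ and a discount factor $\lambda_i\in(0,1)$. Let $H$ be the set of finite histories, and let $h^t$ be the history before round $t$. A strategy is a map $f_i:H\to\Delta(A_i)$. Strategy spaces carry the product topology, in which they are compact and metrizable.

A profile $f$ induces a law $\mathbb P^f$ on plays, and a law $\mathbb P^f_h$ on continuation plays after $h$. We write $\|\cdot\|$ for total variation distance and $\|\cdot\|_t$ for its restriction to the first $t$ rounds. As in Kang (2026), laws are compared by
$$d(P,P')=\sum_{t\ge1}2^{-t}\|P-P'\|_t .$$

When one player is fixed, we drop her index. Her actions are then $a\in A$ and the opponent's are $b\in B$. Her strategy is $x$ and the opponent's is $y$. The history $h$ followed by $(a,b)$ is $hab$. Her optimal value against a strategy $g$ is the unique bounded solution of
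$$V_g(h)=\max_a Q_g(h,a),\qquad Q_g(h,a)=\sum_b g(b\mid h)\,[u(a,b)+\lambda V_g(hab)]. \tag{1}$$
Values are discounted sums. A *normalized* payoff is such a sum multiplied by $1-\lambda$.

### 3.2 Beliefs

A prior $\mu$ is a Borel probability measure on the opponent's strategies. The likelihood $\ell_g(h)$ is the product of the probabilities that $g$ gives to the opponent's actions along $h$. The posterior is $\mu(dg\mid h)\propto\ell_g(h)\mu(dg)$, whenever the normalizing constant is positive.

**Definition 1 (Correct beliefs).** A prior $\mu$, or a random strategy with law $\mu$, *represents* $y$ if $\int\ell_g(h)\,\mu(dg)=\ell_y(h)$ for every $h\in H$.

A player whose prior represents $y$ predicts the exact law of play under every strategy she might use. This is much stronger than the *grain of truth* condition $\mathbb P^{(x,y)}\ll\int\mathbb P^{(x,g)}\mu(dg)$, which is Assumption 2 of Kang (2026).

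### 3.3 Posterior-sampling best response

A *tie-breaking rule* assigns to each history and each nonempty set of actions a distribution on that set. Let $\pi_g(h)$ be the result of applying it to $\arg\max_aQ_g(h,a)$.

**Definition 2 (PS-BR).** The strategy $x$ is *PS-BR for $\mu$* if, wherever the posterior is defined,
$$x(h)=\int\pi_g(h)\,\mu(dg\mid h).$$

Thus in each round the agent draws a strategy, plans against it and plays the plan's first action. This is the timing of Algorithm 1 in Kang (2026), with exact Bayesian updating and exact planning.

## 4 Nash convergence when samples become accurate

Correct beliefs make the average sample accurate. The next quantity measures the accuracy of a typical sample.

**Definition 3 (Sample error).** Let
$$\delta(h)=\int\|g(h)-y(h)\|\,\mu(dg\mid h),$$
with $\delta(h)=1$ where the posterior is undefined.

**Theorem 4.1 (Vanishing sample error suffices).** Suppose both strategies in $f$ are PS-BR, and $\delta_i(h^t)\to0$ almost surely under $\mathbb P^f$ for $i=1,2$. Then, almost surely,
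$$\inf\big\{d(\mathbb P^f_{h^t},\mathbb P^{\hat f}):\hat f\text{ is a Nash equilibrium of the repeated game}\big\}\longrightarrow0 .$$

The hypothesis involves only the next round along the realized path. Samples may disagree forever about what follows a deviation.

**Corollary 4.2.** The conclusion holds if both players use PS-BR with priors that are concentrated on countable sets and satisfy the grain of truth condition.

For two players, this removes the identifiability requirement from Kang's Corollary 5.4. It also shows that a counterexample with a grain of truth needs uncountably many hypotheses. Both results are proved in Appendix A.

## 5 A folk theorem under correct beliefs

### 5.1 Main result

**Assumption 1 (No player can secure her highest payoff).** For $i=1,2$,
$$\gamma_i:=\max_{a_i,a_{-i}}u_i(a_i,a_{-i})-\max_{a_i}\min_{a_{-i}}u_i(a_i,a_{-i})>0 .$$

This holds whenever each player's payoff entries are distinct. It also holds in all five games of Kang's experiments.

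**Definition 4 (Regular profile).** A profile is *$(\kappa,k)$-regular* if every action has probability at least $\kappa$ after every history, and the strategies depend only on the date and the last $k$ action profiles.

**Theorem 5.1 (Folk theorem for PS-BR).** Fix a game satisfying Assumption 1, a number $\kappa>0$ and an integer $k\ge0$. There are $\bar\lambda<1$ and $c>0$ with the following property. For all $\lambda_1,\lambda_2\ge\bar\lambda$, all tie-breaking rules and every $(\kappa,k)$-regular profile $f$, there are priors $\mu_1,\mu_2$ such that, for each player $i$:

1. *(Correct beliefs)* $\mu_i$ represents $f_{-i}$.
2. *(Mass on the truth)* $\mu_i(\{f_{-i}\}\mid h)\ge\kappa/4$ for every $h$.
3. *(Accurate samples)* $\mu_i(\{g:g(h)\ne f_{-i}(h)\}\mid h)\le e^{-c/(1-\lambda_i)}$ for every $h$.
4. *(Prescribed behavior)* $f_i$ is PS-BR for $\mu_i$.

No incentive condition is imposed on $f$. By contrast, players who best respond to correct beliefs after every history must be playing a subgame-perfect equilibrium.

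**Corollary 5.2 (All sequences and all feasible payoffs).** Under Assumption 1, fix $\varepsilon>0$. For sufficiently patient players, PS-BR with priors satisfying items 1–3 can produce either of the following.

1. Any given sequence of action profiles, with each round's profile played with probability at least $1-\varepsilon$ after every history.
2. Normalized continuation payoffs within $\varepsilon$ of any given feasible payoff vector, after every history.

Consider Kang's Prisoner's Dilemma, before rescaling to $[0,1]$. Mutual cooperation pays $3$, mutual defection pays $0$, and a unilateral defection pays $5$ to the defector and $-5$ to the cooperator. Let player 1 cooperate with probability $0.99$ and player 2 with probability $0.01$, after every history. Player 1 earns about $-4.87$ per round, although she can guarantee $0$.

For fixed discount factors, payoffs are continuous in $d$, and an $\varepsilon$-Nash equilibrium gives her at least $-\varepsilon$. So for small $\varepsilon$, continuation play is never $\varepsilon$-close to $\varepsilon$-Nash play. Yet the game is non-MM$^\star$, the grain of truth condition holds, and the true strategy has positive prior mass. Kang's finite identifiable menu cannot be replaced by these conditions.

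**Remark 1 (Necessity).** Assumption 1 describes exactly the games for which the theorem holds. If $\gamma_i=0$, some action always gives player $i$ her highest payoff. It is optimal against every sample, so breaking ties in its favor makes $f_i$ pure. Patience is also needed, since an action dominated by a margin above $\lambda/(1-\lambda)$ is never played.

**Remark 2 (Execution of plans).** Kang's Corollary 5.4 also assumes that actual continuation play coincides with the randomized plan selected at each history. Theorem 5.1 does not impose this. However, that assumption does not restore convergence under a grain of truth.

In Kang's Battle of the Sexes, let each prior say that the opponent follows a fixed sequence of fair coin tosses. Each sampled plan matches its sequence, so plans and actual play are both i.i.d. uniform. Beliefs are correct, but play is not Nash. This is a sampling equilibrium in the sense of Osborne and Rubinstein (2003).

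### 5.2 Every sample can be optimistic

The proof rests on a way of raising values without changing forecasts. Fix a player facing a strategy $y$ from a $(\kappa,k)$-regular profile, and write $V=V_y$.

**Definition 5 (Split).** An *$m$-split at $h$* is a random continuation strategy $G$ after $h$ that takes finitely many values, represents the continuation of $y$, and differs from $y$ only in its first $m$ rounds.

**Lemma 5.3 (A sure bonus).** Under Assumption 1, there is $m_0$, depending only on $\gamma,\kappa,k$, with the following property. Let $q\ge1$ be an integer with $\lambda^{qm_0}\ge1/2$. For every history $h$ and every $s\in(0,q/2]$, there is a $qm_0$-split $G$ at $h$ such that
$$V_G(h)=V(h)+s\quad\text{for every realization of }G.$$

Each realization makes the opponent unusually favorable after one of the agent's actions. Different realizations favor different actions, so the distortions cancel in the forecast. They do not cancel in the value, because the agent selects the favorable branch of whichever realization it draws.

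A hypothesis in our prior uses the bonus as follows. It behaves exactly like $y$ while requesting random actions from the agent. If $L$ consecutive requests are met, it pays a bonus that more than covers their cost. If a request is missed, it starts again. Against this hypothesis, meeting the request is strictly optimal.

Along any fixed history, however, only an exponentially small fraction of hypotheses has recently had $L$ requests met. Almost all posterior mass is therefore issuing requests, and we can choose their distribution to produce $f_i$. Appendix B gives the details.

### 5.3 How much sample error is needed

**Proposition 5.4.** Suppose a PS-BR player has a well-defined posterior with $\delta(h)\le\delta$ at every history. Then, for every $n\ge1$, her normalized gain from deviating after any history is at most
$$\frac{2\,(|A|^n\delta+\lambda^n)}{1-\lambda}.$$

Take $n=\lceil\frac2{1-\lambda}\log\frac1{1-\lambda}\rceil$. For a large enough constant $c'$, an error of at most $\exp\big(-\frac{c'}{1-\lambda}\log\frac1{1-\lambda}\big)$ forces the gain to be $O(1-\lambda)$. The exponent in item 3 of Theorem 5.1 is therefore optimal up to a logarithmic factor.

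## 6 Agents that sample by imputation

Suppose an agent correctly forecasts that its opponent always plays the completely mixed action $y\in\Delta(B)$. A direct way to sample an opponent strategy is to generate a reply from $y$ in every branch of the future.

**Definition 6 (Imputation prior).** The *imputation prior* for $y$ is the law of the pure strategy whose actions at the different histories are independent draws from $y$.

This is Kuhn's (1953) mixed strategy for the behavior strategy $y$, so it represents $y$. Conditioning on a history leaves the draws at that history and its successors unchanged. With history-independent tie-breaking, PS-BR therefore plays the same mixed action $R_\lambda(y)$ in every round.

An *imputation steady state* is a pair of completely mixed actions, each of which is this response to the other. In such a state both players hold correct beliefs.

### 6.1 Cooperation without punishment

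**Theorem 6.1.** For every symmetric Prisoner's Dilemma there are $p_0>0$ and $\bar\lambda<1$ with the following property. For every common discount factor $\lambda\ge\bar\lambda$ and a suitable fixed tie-breaking probability, there is an imputation steady state in which both players cooperate with the same probability $p\in[p_0,1/2]$.

Neither agent reacts to the other, and each forecasts this correctly. The gain from always defecting stays bounded away from zero as $\lambda\to1$.

### 6.2 The patient limit

One might expect simulation noise to average out over a long horizon. But the number of plans grows exponentially with the horizon, and the agent selects the luckiest. Define
$$\Lambda(\theta)=\log\sum_{a,b}y(b)e^{\theta u(a,b)},\qquad W(y)=\inf_{\theta>0}\frac{\Lambda(\theta)}\theta .$$
Call $u$ *generic* if it has a unique largest entry and the differences between its entries are not all integer multiples of one number. Almost every payoff matrix is generic.

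**Theorem 6.2 (A mixed logit with no free parameter).** Let $u$ be generic and $y$ completely mixed. Then $\Lambda(\theta)/\theta$ has a unique minimizer $\theta_*>0$. Up to scale, there is a unique law of a positive random variable $Z$ satisfying
$$Z\overset d=\sum_a e^{\theta_*u(a,b)-\Lambda(\theta_*)}Z_a,$$
where $b\sim y$ and the copies $Z_a$ of $Z$ are all independent. If $\lambda_n\to1$ and $y_n\to y$, then, under any tie-breaking,
$$R_{\lambda_n}(y_n)(a)\longrightarrow\mathbb E\left[\frac{Z_a\,e^{\theta_*u(a,b)}}{\sum_{a'}Z_{a'}\,e^{\theta_*u(a',b)}}\right]. \tag{2}$$

In a generic game, every completely mixed limit of patient imputation steady states is thus a fixed point of (2) for both players. Every action keeps positive probability, even a strictly dominated one. The precision $\theta_*$ is determined by the payoffs and the opponent's play, and rescaling payoffs does not change the rule. Both theorems are proved in Appendix C.

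## 7 Conclusion

For posterior samplers, equilibrium convergence depends on how a belief is divided into hypotheses. With two players, vanishing error of individual samples is sufficient. Correct forecasts are not: for patient players in generic games, they are compatible with payoffs arbitrarily close to any feasible vector. A test of an agent's predictions alone therefore cannot certify strategic stability.

These results concern the PS-BR model. Which representations actual language models use is an empirical question that we do not address.

## Appendix A. Proofs for Section 4

We use two results of Blackwell and Dubins (1962).

- **(Merging)** If $P\ll P'$ are laws on plays, their conditional laws given $h^t$ become close in total variation, $P$-almost surely.
- **(Conditional convergence)** If uniformly bounded random variables $X_t$, not necessarily adapted, tend to zero almost surely, then $\mathbb E[X_t\mid h^t]\to0$ almost surely.

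**Proof of Theorem 4.1.** An undefined posterior remains undefined, so the hypothesis implies that posteriors exist at all histories of positive probability. By conditional convergence, almost every path satisfies
$$\mathbb E[\delta_i(h^{t+j})\mid h^t]\to0\quad\text{for both }i\text{ and all }j\ge0. \tag{3}$$
Fix such a path. It suffices to show that every sequence of dates $t_n\to\infty$ has a subsequence along which continuation play converges to Nash play. Write $h_n=h^{t_n}$.

*Step 1: limits.* By compactness, we may assume that the continuations of $f$ after $h_n$ converge to a profile $f^*$. Then $d(\mathbb P^f_{h_n},\mathbb P^{f^*})\to0$.

For each player, let $\nu_n$ be the law of the continuation of $(g,\pi_g)$ after $h_n$, with $g\sim\mu(\cdot\mid h_n)$. We may assume that $\nu_n\to\nu$ weakly. The functions $Q_g(h,a)$ are continuous in $g$, so the condition
$$\sum_a\pi(a\mid h)Q_g(h,a)=V_g(h)\quad\text{for all }h$$
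is closed. Hence, for $\nu$-almost every $(g,\pi)$, the strategy $\pi$ is optimal against $g$ after every history.

*Step 2: agreement on the limiting path.* Write $f^*=(x^*,y^*)$ from the fixed player's viewpoint. Let $\mathcal T$ be the set of histories with positive probability under $f^*$. For $h\in\mathcal T$, the probability that $h$ follows $h_n$ is eventually bounded away from zero. So (3) gives $\delta(h_nh)\to0$. Bayes' rule and Definition 2 then give, in the limit,
$$\int\ell_g(h)\,\|g(h)-y^*(h)\|\,d\nu=0,\qquad\int\ell_g(h)\,[\pi(h)-x^*(h)]\,d\nu=0 .$$
By induction on the length of $h\in\mathcal T$, the first identity shows that $\ell_g(h)=\ell_{y^*}(h)>0$ and $g(h)=y^*(h)$, $\nu$-almost surely. The second then gives $x^*(h)=\int\pi(h)\,d\nu$.

Call $(g,\pi)$ *typical* if $\pi$ is everywhere optimal against $g$ and, for all $h\in\mathcal T$, we have $g(h)=y^*(h)$ and $\operatorname{supp}\pi(h)\subseteq\operatorname{supp}x^*(h)$. Almost every pair is typical.

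*Step 3: equilibrium.* For $h\in\mathcal T$, let $V^*(h)$ be the optimal value against $y^*$ when the player may use only actions in the support of $x^*$. Such play stays in $\mathcal T$.

For a typical pair, $V_g\ge V^*$ on $\mathcal T$, because $g=y^*$ there. Also $V_g\le V^*$ on $\mathcal T$, because the optimal strategy $\pi$ obeys the restriction. Each action in the support of $x^*(h)$ is used at $h$ by some typical pair, so it attains the maximum in the restricted Bellman equation. Hence $x^*$ earns $V^*(\emptyset)$ against $y^*$.

For each player $i$, let $\hat f_{-i}$ be the strategy $g$ from one of her typical pairs. The profile $\hat f$ agrees with $f^*$ on $\mathcal T$, so it generates the same play. In it, player $i$ earns $V^*(\emptyset)=V_{\hat f_{-i}}(\emptyset)$, her best-response value. Thus $\hat f$ is a Nash equilibrium. ∎

**Proof of Corollary 4.2.** Fix a player. Let $P=\sum_g\mu(\{g\})\mathbb P^{(x,g)}$, and let $\bar g(h)$ be the posterior mean of $g(h)$. For each atom $g$, merging gives $\|g(h^t)-\bar g(h^t)\|\to0$ almost surely under $\mathbb P^{(x,g)}$. Apply conditional convergence under the joint law of $g$ and the play. This gives
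$$\int\|g(h^t)-\bar g(h^t)\|\,\mu(dg\mid h^t)\to0\quad P\text{-almost surely}.$$
Since $\mathbb P^f\ll P$, the same holds under $\mathbb P^f$, where merging also gives $\|\bar g(h^t)-y(h^t)\|\to0$. Hence $\delta(h^t)\to0$, and Theorem 4.1 applies. ∎

## Appendix B. Proofs for Section 5

Fix a player and a $(\kappa,k)$-regular profile $(x,y)$. Write $V=V_y$, and let $\Delta(h,a)=V(h)-Q_y(h,a)\ge0$ be the true cost of playing $a$. Set
$$K=1+\lceil k\kappa^{-k}\rceil,\qquad n=\lceil2(K+2)/\gamma\rceil,\qquad s_*=n+2K+2,$$
$$J=\lceil1600\,s_*^2\,\kappa^{-3n}\rceil,\qquad m_0=Jn+1 .$$
These constants do not depend on $\lambda$. In B.1 we assume $\lambda^{m_0}\ge1/2$. A *block* is a finite sequence of action profiles.

### B.1 Constructing the bonus

**Lemma B.1.** If $h$ and $h'$ have equal length, then $|V(h)-V(h')|\le K-1$. Consequently $\Delta(h,a)\le K$.

*Proof.* Let $S<\infty$ be the supremum of these differences. If $k=0$, then $S=0$.

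Otherwise, starting from $h'$, imitate for $k$ rounds a pure plan that is optimal at $h$, and play optimally afterwards. Any fixed sequence of $k$ opponent actions produces the same block $w$ from $h$ and from $h'$, with probability at least $\kappa^k$ in each case. Regularity gives $V(hw)=V(h'w)$. Therefore
$$V(h)-V(h')\le k+(1-\kappa^k)S,$$
and so $S\le k\kappa^{-k}$. The bound on $\Delta$ follows from (1). ∎

For an $n$-round block $w=(w_0,\dots,w_{n-1})$, define its *surplus* at $h$ by
$$\xi(h,w)=\sum_{j<n}\lambda^ju(w_j)+\lambda^nV(hw)-V(h).$$
Under an optimal plan against $y$, the surplus has mean zero. By Lemma B.1, any two blocks differ in surplus by at most $n+K$. Hence $|\xi|\le n+K\le s_*$.

**Lemma B.2.** For every $h$, some block has $\xi(h,w)\ge\kappa^n$.

*Proof.* Let $w^+$ repeat an action profile with the highest payoff. Let $w^-$ arise when the player follows a pure optimal plan and the opponent always takes an action that minimizes her current payoff. Then
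$$\xi(h,w^+)-\xi(h,w^-)\ge\gamma n/2-K\ge2 .$$
If $\xi(h,w^+)\ge1$, we are done. Otherwise $\xi(h,w^-)\le-1$. Under the optimal plan, $w^-$ has probability at least $\kappa^n$ and the mean surplus is zero. So some other block has surplus at least $\kappa^n$. ∎

**Lemma B.3.** For every $h$ and every $r\in(0,s_*]$, there is a $Jn$-split $G$ at $h$ such that $V_G(h)\le V(h)+r$ always, with equality with probability at least $1/2$.

*Proof. Step 1: revealing the opponent's moves.* Start from $y$ and $h_0=h$. At stage $j$, consider all histories in the first $n$ rounds of the subtree at $h_j$. At each of them, replace $y$'s mixed action by an independent pure draw from it. Among the blocks consistent with these draws, choose one with the largest surplus $X_j$. Let $h_{j+1}$ be $h_j$ followed by that block.

A pure optimal plan generates a block with the same law against the draws as against $y$. So $X_j$ has nonnegative mean, conditional on the earlier stages. The block from Lemma B.2 is consistent with the draws with probability at least $\kappa^n$. So the conditional second moment of $X_j$ is at least $\kappa^{3n}$.

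Let $S_j=\sum_{l<j}\lambda^{ln}X_l$, which is a submartingale. Stop at the first index $\tau$ such that $S_\tau\notin(-7s_*,s_*)$ or $\tau=J$. Then $S_\tau\in[-8s_*,2s_*]$, and optional stopping gives
$$0\le\mathbb ES_\tau\le2s_*-9s_*\Pr(S_\tau\le-7s_*).$$
So $\Pr(S_\tau\le-7s_*)\le2/9$.

Before time $\tau$, the process $(S_j+8s_*)^2$ has conditional drift at least $\kappa^{3n}/4$. Up to time $\tau$ it is at most $100s_*^2$. Hence $\mathbb E\tau\le400s_*^2\kappa^{-3n}\le J/4$, and $\Pr(\tau=J)\le1/4$. It follows that
$$\Pr(S_\tau\ge s_*)\ge1-\tfrac29-\tfrac14>\tfrac12 .$$

Let $G'$ be the strategy obtained on stopping. Each stage preserves the conditional mean of every likelihood, so $G'$ is a $Jn$-split. Against $G'$, the player can reach $h_\tau$ with certainty, and she faces $y$ from there on. Telescoping the surpluses gives $V_{G'}(h)\ge V(h)+S_\tau$.

*Step 2: making the value exact.* Suppose $G'$ takes the values $g_j$ with probabilities $p_j$. Measure likelihoods from $h$. For $t\in[0,1)$, let $g_j^t$ be the strategy with likelihood $(1-t)\ell_y+t\ell_{g_j}$, and let $g_j^1=g_j$. Each $g_j^t$ equals $y$ after $Jn$ rounds. The payoff of any fixed plan is affine in $t$ and uniformly bounded, so $V_{g_j^t}(h)$ is continuous in $t$.

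If $V_{g_j}(h)\ge V(h)+r$, choose $t_j\in(0,1]$ at which the value equals $V(h)+r$. Otherwise set $t_j=1$. Give $g_j^{t_j}$ a probability proportional to $p_j/t_j$. The result still represents $y$, since
$$\sum_j\frac{p_j}{t_j}\big(\ell_{g_j^{t_j}}-\ell_y\big)=\sum_jp_j(\ell_{g_j}-\ell_y)=0 .$$
The indices of the first kind had total probability at least $1/2$, and the reweighting can only increase it. ∎

**Proof of Lemma 5.3.** We first construct an $m_0$-split with any bonus $s\in(0,1]$.

Fix distinct actions $a_1,a_2\in A$. For each $l\in\{1,2\}$ and $b\in B$, apply Lemma B.3 at $ha_lb$ with
$$r_l=\frac{s+\Delta(h,a_l)}{\lambda}\le2(1+K)\le s_* .$$
Write the law of that split as $\frac12\alpha^+_{lb}+\frac12\alpha^-_{lb}$. Here the value is exactly $V(ha_lb)+r_l$ under $\alpha^+_{lb}$, and at most this under $\alpha^-_{lb}$.

Set $G(h)=y(h)$, and toss a fair coin $I\in\{1,2\}$. After $ha_lb$, draw the continuation from $\alpha^+_{lb}$ if $l=I$ and from $\alpha^-_{lb}$ otherwise. After any other own action, continue with $y$.

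A likelihood depends on only one of these subtrees, and each subtree has the correct marginal law. So $G$ is an $m_0$-split. Moreover $Q_G(h,a_I)=V(h)+s$, and no action has a higher value.

Now let $s\in(0,q/2]$ and put $s'=s/\sum_{j<q}\lambda^{jm_0}\le1$. At every history that is $jm_0$ rounds after $h$, for $0\le j<q$, use an independent $m_0$-split with bonus $s'$ for the next $m_0$ rounds. By independence, the result represents $y$.

Adding a constant to all values $m_0$ rounds ahead adds $\lambda^{m_0}$ times that constant to the present value. Backward induction therefore gives the value $V(h)+s'\sum_{j<q}\lambda^{jm_0}=V(h)+s$. ∎

### B.2 Proof of Theorem 5.1

The two priors are constructed separately, so we continue to fix one player. Let $L$ be the largest integer such that $4(1+KL)m_0\le\frac1{2(1-\lambda)}$. Put
$$q=4(1+KL),\qquad m=qm_0,\qquad\eta=m(1-\kappa/2)^L .$$
As $\lambda\to1$, both $L$ and $m$ have order $1/(1-\lambda)$. So we can choose $c$ and $\bar\lambda$ such that $\lambda\ge\bar\lambda$ implies $L\ge1$ and
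$$\eta\le e^{-c/(1-\lambda)}\le\kappa/4 .$$
Also $\lambda^L\ge\lambda^m\ge1-m(1-\lambda)\ge1/2$.

*Step 1: a random hypothesis.* Independently at each history $h$, draw a *request* $\rho(h)\in A$ from a distribution $z(h)$. These distributions will be chosen in Step 4, with all entries at least $\kappa/2$.

At each history, the strategy $G$ is either in a *request state* $(j,D)$ or in a *bonus phase*. Here $j<L$ counts the consecutive requests met, and $D$ is a promised surplus. The initial state is $(0,1)$.

In state $(j,D)$ at $h$, set $G(h)=y(h)$. After $(a,b)$, put $D'=(D+\Delta(h,a))/\lambda$ and proceed as follows.

- If $a\ne\rho(h)$, the next state is $(0,1)$.
- If $a=\rho(h)$ and $j+1<L$, the next state is $(j+1,D')$.
- If $a=\rho(h)$ and $j+1=L$, a bonus phase starts. Draw an independent $m$-split $\Gamma$ at $hab$ with sure bonus $D'-\lambda^m$. Follow $\Gamma$ for $m$ rounds, then return to state $(0,1)$.

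Every promise lies between $1$ and $\lambda^{-L}(1+KL)\le q/2$. So Lemma 5.3 supplies the required split. Let $\mu$ be the prior that selects $y$ with probability $\kappa/4$ and draws $G$ otherwise.

*Step 2: best responses.* We claim that, for every realization of $G$,
$$V_G(h)=\begin{cases}V(h)+D&\text{in request state }(j,D),\\ V_\Gamma(h)+\lambda^r&\text{in a bonus phase with }r\text{ rounds left.}\end{cases}$$
The right side is bounded, so it suffices to verify (1).

At the start of a bonus phase, the second expression equals $V+D'$. With $r=0$ it equals $V+1$, which matches state $(0,1)$. Within the phase, (1) is the Bellman equation of $\Gamma$ shifted by $\lambda^r$.

In a request state, the requested action has value
$$Q_y(h,\rho(h))+\lambda D'=V(h)+D .$$
Any other action $a$ has value $Q_y(h,a)+\lambda<V(h)+D$. This proves the claim.

Thus in a request state, $\rho(h)$ is the unique optimal action. In a bonus phase, $\pi_G(h)=\pi_\Gamma(h)$. Neither depends on later requests.

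*Step 3: posteriors.* Fix $h$ and condition on the requests. They determine how $h$ is divided into request rounds and bonus phases. Request rounds contribute the same factors to $\ell_G(h)$ as to $\ell_y(h)$. Bonus phases, including an unfinished one, contribute independent factors with the correct means. Hence
$$\mathbb E[\ell_G(h)\mid\text{requests}]=\ell_y(h). \tag{4}$$
This proves item 1. It also shows that the two components of $\mu$ keep their prior weights, which proves item 2.

By (4), the posterior law of the requests equals their prior law. Let $\beta(h)$ be the probability that $G$ is in a bonus phase at $h$. Such a phase has at most $m$ possible starting dates. Each requires $L$ independent requests to match the player's actions in $h$, and each match has probability at most $1-\kappa/2$. So $\beta(h)\le\eta$. Outside bonus phases $G(h)=y(h)$, which proves item 3.

*Step 4: choosing the requests.* We define $z(h)$ by induction on the length of $h$. Its values at proper prefixes of $h$ determine the joint law of $\ell_G(h)$, the state at $h$, and any split in progress. In particular, Step 3 at $h$ uses only those values.

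Let $v(h)\in\mathbb R_+^A$ be the contribution to the PS-BR action at $h$ from the component $y$ and from hypotheses in a bonus phase. By Step 2, $v(h)$ is already determined. Its total mass is
$$\epsilon(h)=\kappa/4+(1-\kappa/4)\beta(h)\le\kappa/2 .$$
Set
$$z(h)=\frac{x(h)-v(h)}{1-\epsilon(h)} .$$
All entries of $x(h)$ are at least $\kappa$, so $z(h)$ is a distribution with entries at least $\kappa/2$.

The remaining posterior mass $1-\epsilon(h)$ is in a request state and recommends $\rho(h)$. This request is independent of the state and of $\ell_G(h)$. So PS-BR plays
$$v(h)+(1-\epsilon(h))z(h)=x(h),$$
which proves item 4. Finally, take the larger $\bar\lambda$ and the smaller $c$ of the two players. ∎

### B.3 Remaining proofs

**Proof of Corollary 5.2.** We may assume $\varepsilon<1$. For item 1, let each player take her prescribed action with probability $1-\varepsilon/2$, and a uniformly random action otherwise. This profile is $(\kappa,0)$-regular, with $\kappa$ independent of the sequence, so Theorem 5.1 applies.

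For item 2, choose a periodic sequence whose average payoff is within $\varepsilon/3$ of the target in each coordinate. For patient players, its normalized payoff from every starting date is within $\varepsilon/3$ of that average. Now apply item 1 with $\varepsilon/3$. ∎

**Proof of Proposition 5.4.** Let $Q^j_g$ and $V^j_g$ be the values for a $j$-round horizon. Put
$$e_j=\sup_h\int\max_a|Q^j_g(h,a)-Q^j_y(h,a)|\,\mu(dg\mid h),\qquad e_0=0 .$$
The Bellman recursion gives
$$\max_a|Q^j_g(h,a)-Q^j_y(h,a)|\le\frac{\|g(h)-y(h)\|}{1-\lambda}+\sum_{a,b}g(b\mid h)\,|V^{j-1}_g(hab)-V^{j-1}_y(hab)| .$$
By Bayes' rule, $g(b\mid h)\mu(dg\mid h)$ equals $\mu(dg\mid hab)$ times the forecast probability of $b$. Integrating gives $e_j\le\delta/(1-\lambda)+|A|e_{j-1}$. Hence $e_j\le|A|^j\delta/(1-\lambda)$.

Truncation lowers each value by an amount in $[0,\lambda^j/(1-\lambda)]$. An action optimal for $Q_g$ loses at most $2\max_a|Q_g-Q_y|$ under $Q_y$. So, at every history and for every $j$,
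$$\sum_ax(a\mid h)\,[V_y(h)-Q_y(h,a)]\le\frac{2(|A|^j\delta+\lambda^j)}{1-\lambda} .$$
By telescoping, the normalized gain from deviating is the expected discounted average of these one-round losses. ∎

## Appendix C. Proofs for Section 6

Let $G$ be drawn from the imputation prior for $y$, and put $Y=V_G(\emptyset)$. Distinct own actions lead to disjoint subtrees. Therefore
$$Y=\max_a\{u(a,b)+\lambda Y_a\}, \tag{5}$$
where $b\sim y$ and the copies $Y_a$ of $Y$ are all independent. The maximizing action has law $R_\lambda(y)$. Equation (5) describes a discounted branching random walk; see Aldous and Bandyopadhyay (2005) for such recursions.

Let $M_j$ be the largest undiscounted $j$-round payoff against $G$. It is the maximum at generation $j$ of a branching random walk with $|A|$ children, bounded displacements and log-Laplace transform $\Lambda$. For such a walk, the Hammersley–Kingman–Biggins theorem (Biggins, 1976) states that
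$$M_j/j\to\inf_{\theta>0}\Lambda(\theta)/\theta=W(y)\quad\text{almost surely}.$$
By boundedness, the convergence also holds in mean.

**Lemma C.1.**

1. If $\mathsf m$ is the smallest median of $Y$, then $\Pr(|Y-\mathsf m|>t)\le4\cdot2^{-t}$ for all $t\ge0$, all $\lambda$ and all $y$.
2. If $\lambda_n\to1$ and $y_n\to y$, the corresponding values satisfy $(1-\lambda_n)\mathbb EY\to W(y)$.

*Proof.* Item 1 adapts the tightness argument of Dekking and Host (1991). Since $Y_a\le1/(1-\lambda)$, we have $\lambda Y_a\ge Y_a-1$. By (5), the distribution function $F$ of $Y$ satisfies $F(v)\le F(v+1)^2$. Iterating gives, for integers $j\ge1$,
$$F(\mathsf m+j)\ge2^{-2^{-j}}\ge1-2^{-j},\qquad F(\mathsf m-j)\le2^{-2^{j-1}}\le2^{-j}.$$
These bounds imply item 1.

For item 2, summing over action sequences gives $\mathbb Ee^{\theta M_j}\le e^{j\Lambda(\theta)}$. By Jensen's inequality, $\mathbb EM_j\le jW(y)$. Summation by parts gives $Y\le(1-\lambda)\sum_{j\ge1}\lambda^{j-1}M_j$. Hence $(1-\lambda)\mathbb EY\le W(y)$. The function $W$ is an infimum of continuous functions, so it is upper semicontinuous. This gives the upper bound.

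Next, the player can follow the best $j$-round sequence and then continue optimally in an independent subtree. Thus $\mathbb EY\ge\lambda^j\mathbb EM_j+\lambda^j\mathbb EY$, which implies
$$(1-\lambda)\mathbb EY\ge\lambda^j\,\mathbb EM_j/j .$$
For fixed $j$, the mean $\mathbb EM_j$ is continuous in $y$. Let $n\to\infty$ and then $j\to\infty$. ∎

**Proof of Theorem 6.1.** Write $\mathsf c$ and $\mathsf d$ for cooperation and defection. The payoffs satisfy
$$u(\mathsf d,\mathsf c)>u(\mathsf c,\mathsf c)>u_0:=u(\mathsf d,\mathsf d)>u(\mathsf c,\mathsf d).$$
Put $\beta=u(\mathsf d,\mathsf c)-u_0$, $\sigma=u_0-u(\mathsf c,\mathsf d)$ and $\alpha=\sigma/(\sigma+\beta)\in(0,1)$.

Suppose the opponent cooperates with probability $p$. The sampled advantage of cooperating is
$$N=u(\mathsf c,b)-u(\mathsf d,b)+\lambda(Y_{\mathsf c}-Y_{\mathsf d}).$$
Let $r^-(p)=\Pr(N>0)$ and $r^+(p)=\Pr(N\ge0)$. By symmetry, $r^+(p)\le\Pr(Y_{\mathsf c}>Y_{\mathsf d})\le1/2$.

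Taking expectations in (5) and using Lemma C.1, we get, as $\lambda\to1$,
$$\mathbb EN^+=(1-\lambda)\mathbb EY-u_0-\beta p\ \longrightarrow\ W(p)-u_0-\beta p . \tag{6}$$

For $p\le1/2$ and every $\theta>0$,
$$e^{\Lambda(\theta)-\theta u_0}\ge1+(1-p)e^{-\theta\sigma}+pe^{\theta\beta}\ge1+\tfrac12p^\alpha .$$
The last step uses $(e^{-\theta\sigma})^{1-\alpha}(pe^{\theta\beta})^\alpha=p^\alpha$.

If $\theta\le2\log(1/p)/\beta$, this gives $\Lambda(\theta)/\theta-u_0\ge\beta p^\alpha/(8\log(1/p))$. For larger $\theta$, the term $pe^{\theta\beta}$ gives the stronger bound $\beta/2$. Hence
$$W(p)-u_0\ge\frac{\beta p^\alpha}{8\log(1/p)} . \tag{7}$$

On the other hand, $N\le|Y_{\mathsf c}-Y_{\mathsf d}|$, so Lemma C.1 gives $\Pr(N>t)\le8\cdot2^{-t/2}$. If $r^-(p)\le p$, it follows that
$$\mathbb EN^+\le\int_0^\infty\min\{p,\,8\cdot2^{-t/2}\}\,dt=O\big(p\log(1/p)\big),$$
uniformly in $\lambda$. Since $\alpha<1$, this contradicts (6) and (7) for a sufficiently small fixed $p=p_0$ and all $\lambda$ close to $1$. For those $\lambda$, we therefore have $r^-(p_0)>p_0$.

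Fix such a $\lambda$. Values are continuous in $G$, so the law of $N$ is weakly continuous in $p$. Thus $r^-$ is lower semicontinuous and $r^+$ is upper semicontinuous. Let
$$p=\sup\{p'\in[p_0,1):r^+(p')\ge p'\}\in[p_0,1/2].$$
Upper semicontinuity gives $r^+(p)\ge p$. For $p'>p$ we have $r^-(p')<p'$, so lower semicontinuity gives $r^-(p)\le p$. A suitable tie-breaking probability then makes the agent cooperate with probability exactly $p$. The game is symmetric, so this is a steady state. ∎

The last proof uses the following special case of Theorems 1.1 and 3.1 of Alsmeyer, Biggins and Meiners (2012).

> Let $(T_a)_{a\in A}$ be positive random variables, with $2\le|A|<\infty$, whose logarithms do not almost surely all lie in one discrete subgroup of $\mathbb R$. Suppose that, for some $\theta_*>0$, we have $\mathbb E\sum_aT_a^{\theta_*}=1<\mathbb E\sum_aT_a^{\theta}$ for all $\theta\in[0,\theta_*)$. Then $Z\overset d=\sum_aT_a^{\theta_*}Z_a$ has a finite nonnegative solution that is not almost surely zero, and its law is unique up to scale. If the survival function $\phi(t)=\Pr(U\ge t)$ of a positive finite random variable $U$ satisfies $\phi(t)=\mathbb E\prod_a\phi(tT_a)$, then $\phi(t)=\mathbb E\exp(-CZt^{\theta_*})$ for some $C>0$.

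**Proof of Theorem 6.2.** Let $(a^*,b^*)$ be the unique maximizer of $u$. The function $\theta\Lambda'(\theta)-\Lambda(\theta)$ increases strictly from $-\log|A|<0$ to $-\log y(b^*)>0$. So $\Lambda(\theta)/\theta$ has a unique minimizer $\theta_*$.

Put $T_a=e^{u(a,b)-W(y)}$, so that $\mathbb E\sum_aT_a^\theta=e^{\Lambda(\theta)-\theta W(y)}$. This equals $1$ at $\theta_*$ and exceeds $1$ on $[0,\theta_*)$. Genericity supplies the condition on logarithms, so the quoted result applies.

By Lemma C.1, the centered values $Y-\mathbb EY$ are tight along $(\lambda_n,y_n)$. By (5) and the same lemma, any subsequential limit $X$ satisfies
$$X\overset d=\max_a\{u(a,b)-W(y)+X_a\}.$$
Hence $\phi(t)=\Pr(e^{-X}\ge t)$ solves $\phi(t)=\mathbb E\prod_a\phi(tT_a)$, and so $\phi(t)=\mathbb E\exp(-CZt^{\theta_*})$. Since $X$ is finite, $\phi(t)\to0$ as $t\to\infty$. Thus $Z>0$ almost surely.

It follows that $e^{-\theta_*X}$ has the law of $\mathcal E/(CZ)$, where $\mathcal E$ is an independent standard exponential variable. Maximizing $u(a,b)+X_a$ is therefore the same as minimizing
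$$\frac{\mathcal E_a}{Z_a\,e^{\theta_*u(a,b)}} .$$
Given $b$ and $(Z_a)$, these are independent exponential variables with rates $Z_ae^{\theta_*u(a,b)}$. Their minimizer is almost surely unique, and its law is the right side of (2).

Ties have probability zero in the limit, so the choice probabilities converge along the subsequence, whatever the tie-breaking. The limit does not depend on $C$, and hence not on the subsequence. This proves (2). ∎
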